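# On the Error Floor of Time-varying Sparse Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the tracking of an \(s\)-sparse signal in \(\mathbb R^n\) that moves by at most \(\sigma\) per sample, may change its support, and is observed through \(m\le s\) fresh Gaussian measurements per sample. For \(n/s\) above an absolute constant, we determine the minimax error floor up to absolute constants, at every level of Gaussian noise. When \(n\) grows and the other parameters are fixed, the floor has order \(\sigma\ln n/(m\ln_{s+1}n)\), where \(\ln_j\) is the \(j\)-fold logarithm. We also prove that, without noise, the best-tuned recursive elastic net has a floor of exact order \(\sigma s\ln(n/s)/m\). For fixed \(s\), this formulation therefore misses the optimum by an unbounded factor.

## I. INTRODUCTION

Tracking a sparse signal is a standard application of time-varying optimization. Simonetto and Leus [1] propose a running ADMM whose iterates stay within a bounded distance of the minimizers of a changing non-differentiable cost. In their main example, a deterministic sparse signal \(x_k\) is measured as \(z_k=C_kx_k+v_k\). Up to normalization, the cost is the recursive elastic net

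\[
F_k(x)=\sum_{j=0}^{k-1}\eta^j\|C_{k-j}x-z_{k-j}\|^2+\gamma\|x\|^2+\mu\|x\|_1 . \tag{1}
\]

The example has little noise and fewer measurements per sample than nonzero entries. The guarantee in [1] bounds the distance to the minimizer of (1). It leaves open how close that minimizer, or any other estimate, can stay to the signal.

In this paper, we settle the question for Gaussian regressors, \(m\le s\), and \(n/s\) large enough. The optimal floor has order

\[
\frac{\sigma\ln(n/s)}{m}\cdot\frac{s-r+1}{\ln_rR}+\Big(\frac{\sigma\nu^2s\ln(n/s)}{m}\Big)^{1/3},
\qquad R=e+\frac{\sigma s\ln(n/s)}{m(\sigma+\nu)}. \tag{2}
\]

Here \(\nu\) is the noise level, and \(r\) is the largest \(j\le s\) with \(\ln_jR\ge1\). Without noise, the best tuning of (1) is worse than (2) by a factor of exact order \(s\ln_r R/(s-r+1)\).

Recursive \(\ell_1\) estimators are developed in [2], [3]. Tracking bounds for soft-thresholding are proved in [4], assuming that each sample satisfies a restricted isometry property, which is impossible when \(m\le s\). The closest lower bounds are those of [5], for static sparse regression with few samples, and of [6], for varying coefficients on a fixed support. Both vanish with the noise. The second term of (2) is the usual bias–variance trade-off. Our contributions are the first term and the separation from (1).

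We borrow the superposition of sparse vectors at several scales from [7], and the channel-capacity viewpoint from [8]. Our upper bound for (1) adapts standard Lasso analysis [9], [10]. Our lower bound for (1) uses a form of the quotient property of Gaussian matrices [11].

*Notation.* We write \(\|\cdot\|\) for the Euclidean norm. The symbols \(\lesssim,\gtrsim,\asymp\) hide absolute constants, and \(\kappa\) is an absolute constant that may change between occurrences. Let \(w(\mathcal D)=\mathbb E\sup_{\Delta\in\mathcal D}g^T\Delta\), with \(g\) standard Gaussian. We use two facts about an \(N\times n\) standard Gaussian matrix \(H\) [12], [13]:

- (G1) If \(\mathcal D\) lies in the ball of radius \(\epsilon\) about zero, then \(\mathbb E\sup_{\mathcal D}\|H\Delta\|\le\epsilon\sqrt N+w(\mathcal D)\).
- (G2) If \(\mathcal D\) lies on the unit sphere, then \(\inf_{\mathcal D}\|H\Delta\|\ge\sqrt{N-1}-w(\mathcal D)-t\) with probability at least \(1-e^{-t^2/2}\).

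## II. PROBLEM FORMULATION AND CORE IDEAS

**Assumption 1:** (Sparsity and drift) The signal is deterministic, each \(x_k\in\mathbb R^n\) has at most \(s\) nonzero entries, and \(\|x_{k+1}-x_k\|\le\sigma\), with \(\sigma>0\).

**Assumption 2:** (Measurements) The entries of \(C_k\in\mathbb R^{m\times n}\) are \(\mathcal N(0,1)\), those of \(v_k\) are \(\mathcal N(0,\nu^2)\) with \(\nu\ge0\), and all are independent. Moreover, \(1\le m\le s\), and \(L:=\ln(n/s)\ge L_0\) for a sufficiently large absolute constant \(L_0\).

An estimator \(\hat x_k\) is a possibly randomized function of \((C_j,z_j)_{j\le k}\) and of the parameters. Its *floor* is the infimum of the numbers \(\epsilon\) such that, for all large \(k\),

\[
\sup\ \mathbb P(\|\hat x_k-x_k\|>\epsilon)\le1/4 .
\]

The supremum is over the signals of Assumption 1.

With \(R\) and \(r\) as in (2), define

\[
W_0=\frac{sL}{m},\quad U=\frac{\sigma L}{m},\quad d=s-r,\quad a_p=\ln_{r+1-p}R\ \ (1\le p\le r+1),\quad \Phi=\frac{d+1}{a_1}.
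\]

The first term of (2) is then \(U\Phi\). We have \(a_1\ge1\), \(a_{p+1}=e^{a_p}\ge ea_p\), \(a_r=\ln R\) and \(a_{r+1}=R\). If \(d\ge1\), then \(a_1<e\). Since \(ra_1\le\ln R\) and \(s\le r(d+1)\),

\[
s/\ln R\le\Phi\le s,\qquad\text{and}\qquad \Phi\ge s/(2e)\ \text{ if } s>2r. \tag{3}
\]

Two ideas drive the analysis. First, a signal can produce its own noise. A coordinate that keeps changing position masks a larger one, and each layer of masking gains one logarithm. Second, a false trajectory that fits the data needs the same structure. We extract its layers one at a time until it has more than \(s\) nonzero entries.

## III. LAYERED SIGNALS AND THE LOWER BOUND

A *jitter* on a set \(S\) of \(m\) coordinates is a vector supported on \(S\) whose entries there are independent and uniform on \([-\sigma/(4\sqrt m),\sigma/(4\sqrt m)]\). Its norm is at most \(\sigma/4\).

**Lemma 1:** Fix \(y,y'\in\mathbb R^n\), and let \(J,J'\) be jitters on \(S,S'\). Let \(C\) be a regressor matrix and \(v,v'\) noise vectors, with all five independent. Put \(Z=C(y+J)+v\), and let \(f'(\cdot|C)\) be the conditional density of \(Z'=C(y'+J')+v'\). Then \(D=\min\{1,m^{-m/2}|\det C_S|\}\) satisfies

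\[
\mathbb E\ln(1/D)\le\kappa m,\qquad \mathbb E[Df'(Z|C)]\le\Big(\frac{\kappa}{\|y-y'\|+\sigma+\nu}\Big)^m .
\]

**Proof:** The squared determinant is distributed as a product of independent variables \(\chi_1^2,\dots,\chi_m^2\). We have \(\sum_{j\le m}\ln(m/j)\le m\). By convexity, \(\mathbb E(\ln(j/\chi_j^2))_+\le\mathbb E(\ln(1/\chi_1^2))_+<\infty\). This gives the first claim.

Given \(C\), the mean of \(f'(Z|C)\) is the value at zero of the continuous density of \(Z-Z'\). Given the jitters instead, \(Z-Z'\) is a centered Gaussian vector. Fatou's lemma, applied to small balls about zero, yields

\[
\mathbb E f'(Z|C)\le\mathbb E\big(\|y-y'+J-J'\|^2+2\nu^2\big)^{-m/2}. \tag{4}
\]

If \(\|y-y'\|+\nu\ge\sigma\), the second claim follows from \(\|J-J'\|\le\sigma/2\). Otherwise, it suffices to prove the bound \((\kappa/\sigma)^m\).

If \(S=S'\), then \(f'\le(2\sqrt m/\sigma)^m/|\det C_S|\), so \(Df'\le(2/\sigma)^m\).

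If \(S\ne S'\), pick \(i\in S'\setminus S\) and condition on the other entries of \(J'\). On \(S\cup\{i\}\), the vector in (4) is uniform on an \((m+1)\)-dimensional cube of side \(\sigma/(2\sqrt m)\). Comparing volumes, its norm is at most \(\rho\) with probability at most \((9\rho/\sigma)^{m+1}\). Hence (4) is at most \((m+1)(9/\sigma)^m\). ∎

**Theorem 1:** Under Assumptions 1 and 2, every estimator has floor \(\gtrsim U\Phi+(\sigma\nu^2W_0)^{1/3}\).

**Proof:** *Step 1 (The signal).* Form \(s\) disjoint groups of \(\lfloor n/s\rfloor\) coordinates, and distribute them among \(r\) layers. Layer \(p\ge2\) receives \(t_p=1+\lfloor d/2^p\rfloor\) groups, and layer 1 receives the remaining \(t_1\). Thus \(t_p\ge(d+1)2^{-p}\) for every \(p\).

For a constant \(c\le1/8\) fixed below, put \(\sigma_p=\sigma2^{-p-1}\), and let \(W_p\) be the largest power of two with

\[
W_p\le\frac{c(d+1)L}{m\,2^pa_p}.
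\]

The right side decreases in \(p\). It is \(\gtrsim cW_0/\ln^2R\), because \(r2^r\lesssim\ln R\). As \(R\le e+W_0\) and \(W_0\ge L_0\), we may assume that every \(W_p\ge16\).

Layer \(p\) cuts time into consecutive blocks of length \(W_p\), so the blocks of different layers are nested. In each block, it picks one coordinate from each of its groups, uniformly and independently. At the \(j\)-th instant of the block, these coordinates equal

\[
\sigma_p\min\{j,W_p+1-j\}/\sqrt{t_p}.
\]

Let \(y_k\) be the sum of the layers. Set \(x_k=y_k+J_k\), where \(J_k\) is a fresh jitter on the coordinates currently picked in the first \(m\) groups.

Layer \(p\) moves by at most \(\sqrt2\sigma_p\) per sample, including at block boundaries. So \(y_k\) and \(J_k\) each move by at most \(\sigma/2\), and every realization satisfies Assumption 1. Also \(\|x_k\|\le\sigma W_1\).

A uniform choice in \(t\) groups agrees with any independent choice in more than half of the groups with probability at most

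\[
2^t\lfloor n/s\rfloor^{-t/2}\le e^{-tL/4}. \tag{5}
\]

*Step 2 (Information).* Fix a block of layer 1, and let \(\Theta\) be the choices of that layer. Data outside the block are independent of everything inside it. Let \(\mathcal I\) be the mutual information between \(\Theta\) and the data in the block.

Let \(y'\) have the same first layer as \(y\) and independent copies of the other layers. Write \(\Delta_k^p\) for the part of \(y_k-y_k'\) in layers \(p,\dots,r\). For \(2\le p\le r+1\), define \(u_p\) by

\[
u_p^{mW_1}=\mathbb E\prod_{k\text{ in the block}}(\|\Delta_k^p\|+\sigma+\nu)^{-m}.
\]

In particular, \(u_p\le u_{r+1}=1/(\sigma+\nu)\).

Let \(f\) be the density of the measurements given \(\Theta\) and the regressors, evaluated at the observed data. It is the average over \(y'\) of \(\prod_kf_k'(z_k|C_k)\), where \(f'_k\) and \(D_k\) are as in Lemma 1. Given \(y\) and \(y'\), different instants are independent. Jensen's inequality and Lemma 1 give

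\[
\mathbb E\ln f\le\ln\mathbb E\Big[f\prod_kD_k\Big]+\sum_k\mathbb E\ln(1/D_k)\le mW_1\ln(\kappa u_2).
\]

For any fixed density \(g\) of the measurements, \(\mathcal I\le\mathbb E\ln(f/g)\). Taking \(g\) centered Gaussian with covariance \((\sigma W_1+\nu)^2I\), we obtain

\[
\mathcal I\le mW_1\ln\big(\kappa(\sigma W_1+\nu)u_2\big). \tag{6}
\]

*Step 3 (One logarithm per layer).* By independence across blocks, \(u_p\) can be computed on a single block of layer \(p\), with \(W_p\) in place of \(W_1\).

Suppose that the two copies of layer \(p\) differ in at least half of its groups. Then \(\|\Delta^p\|\ge\sigma_p\min\{j,W_p+1-j\}\) at the \(j\)-th instant. The geometric mean of these bounds is at least \(\sigma_pW_p/(2e)\). On the complementary event, we use (5) and \(\|\Delta^p_k\|\ge\|\Delta_k^{p+1}\|\). Taking \(mW_p\)-th roots,

\[
u_p\le\frac{2e}{\sigma_pW_p}+e^{-t_pL/(4mW_p)}u_{p+1}\le\frac{2e}{\sigma_pW_p}+\frac{u_{p+1}}{a_{p+1}^2}.
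\]

The last step uses \(t_pL/(mW_p)\ge8a_p\).

Put \(\phi_p=\sigma W_1u_p\). Since \(\sigma W_1/(\sigma_pW_p)\le2\cdot4^pa_p\lesssim a_p^2\),

\[
\phi_p\le\kappa a_p^2+\phi_{p+1}/a_{p+1}^2,\qquad \phi_{r+1}\le R=a_{r+1}.
\]

As \(a_p^2\ge2\) for \(p\ge2\), backward induction gives \(\phi_p\le2\kappa a_p^2\). Thus \(\phi_2\lesssim e^{2a_1}\). Since \(\nu u_2\le1\), (6) becomes \(\mathcal I\le\kappa mW_1a_1\le\kappa ct_1L\), with \(\kappa\) independent of \(c\). We fix \(c\) so that \(\mathcal I\le t_1L/16\).

*Step 4 (Decoding).* In the middle of the block, the nonzero entries of layer 1 equal \(A/\sqrt{t_1}\), where \(A=\sigma W_1/8\). Suppose that \(\|\hat x_k-x_k\|\le A/8\) at this instant. Then \(\|\hat x_k-y_k\|\le A/4\).

Guess \(\Theta\) by taking the largest entry of \(\hat x_k\) in each group. Each wrong group contributes at least \(A^2/(2t_1)\) to \(\|\hat x_k-y_k\|^2\), so more than half of the guesses are right. By (5) and Fano's inequality, this has probability at most

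\[
\frac{\mathcal I+\ln2}{t_1L/4}\le\frac12 .
\]

Hence some deterministic signal forces an error above \(A/8\asymp U\Phi\) with probability at least \(1/2\). The block can be arbitrarily late.

*Step 5 (Noise).* Let \(W'=(\nu^2W_0/\sigma^2)^{1/3}\). If \(W'<2\), then \(\sigma W'\lesssim U\Phi\). Otherwise, use a single layer with all \(s\) groups, no jitter, and an even block length \(W\in[W'/2,W']\). Comparison with pure noise gives

\[
\mathcal I\le mW(\sigma W/8)^2/(2\nu^2)\le sL/128 .
\]

Step 4 now gives a floor \(\gtrsim\sigma W'\). ∎

Theorem 1 places no limit on computation or memory. In particular, it covers the running ADMM of [1] with any parameters.

## IV. THE RECURSIVE ELASTIC NET

We now turn to the minimizers of (1). The next lemma allows approximate sparsity, which Section V will need.

**Lemma 2:** There are absolute constants \(\kappa_0,\kappa_1\ge2\) with the following property. Let \(1\le q\le s\) and \(\ell=\ln(n/q)\). Let \(W\ge2\) be an integer and \(\epsilon=\sigma W\), with \(mW\ge\kappa_0q\ell\) and \(\nu^2q\ell\le mW\epsilon^2\). Set \(\eta=1-1/W\) and \(\mu=\kappa_1mW\epsilon/\sqrt q\). Suppose that \(k\ge W\), and that a fixed \(q\)-sparse vector \(\bar x\) satisfies \(\|x_k-\bar x\|\le\epsilon\) and \(\gamma\|\bar x\|\le mW\epsilon\). Then, with probability at least \(0.9\), every minimizer \(\hat x\) of \(F_k\) satisfies \(\|\hat x-x_k\|\lesssim\epsilon\).

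**Proof:** Multiply sample \(k-j\) by \((\eta^j/(mW))^{1/2}\) and stack the samples. The data become \(G\bar x+\xi+\zeta\), where \(\xi\) comes from \(x_{k-j}-\bar x\) and \(\zeta\) from the noise. We have

\[
\mathbb E\|\xi\|^2\le W^{-1}\sum_j\eta^j(\epsilon+j\sigma)^2\le6\epsilon^2 .
\]

Given the noise, \(G^T\zeta\) is distributed as \(\rho g\), with \(g\) standard Gaussian and \(\mathbb E\rho^2\le\nu^2/(mW)\le\epsilon^2/(q\ell)\). For every \(\Delta\),

\[
g^T\Delta\le\sqrt{2\ell}\,\|\Delta\|_1+\Gamma\|\Delta\|,\qquad \Gamma^2=\sum_i(|g_i|-\sqrt{2\ell})_+^2,\qquad\mathbb E\Gamma^2\le2q. \tag{7}
\]

By Markov's inequality, with probability at least \(0.97\), we have \(\|\xi\|\lesssim\epsilon\) and \(\zeta^TG\Delta\lesssim\epsilon(\|\Delta\|_1/\sqrt q+\|\Delta\|)\) for all \(\Delta\).

Take \(\Delta=\hat x-\bar x\), and expand \(F_k(\hat x)\le F_k(\bar x)\) using

\[
\|\bar x\|_1-\|\hat x\|_1\le2\sqrt q\|\Delta\|-\|\Delta\|_1,\qquad \|\bar x\|^2-\|\hat x\|^2\le2\|\bar x\|\|\Delta\| .
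\]

For \(\kappa_1\) large enough, the result is

\[
\|G\Delta\|^2+\epsilon\|\Delta\|_1/\sqrt q\lesssim\epsilon(\epsilon+\|\Delta\|). \tag{8}
\]

If \(\|\Delta\|\ge\epsilon\), then \(\|\Delta\|_1\lesssim\sqrt q\|\Delta\|\). By (7), the unit vectors in this cone have width \(\lesssim\sqrt{q\ell}\). The last \(mW\) rows of \(G\) have squared weights at least \(1/(emW)\). For \(\kappa_0\) large enough, (G2) gives \(\|G\Delta\|\gtrsim\|\Delta\|\) on the cone with probability at least \(0.99\). Then (8) yields \(\|\Delta\|\lesssim\epsilon\). ∎

**Theorem 2:** Let Assumptions 1 and 2 hold, and let \(\hat x_k\) minimize \(F_k\).

(i) For suitable \(\eta,\mu\) and \(\gamma=0\), the floor is \(\lesssim\sigma W_0+(\sigma\nu^2W_0)^{1/3}\). The same bound holds over signals of bounded norm for small enough \(\gamma>0\).

(ii) If \(\nu=0\), the floor is \(\gtrsim\sigma W_0\) for every deterministic choice of \(\eta\in(0,1]\) and \(\gamma,\mu\ge0\). These may depend on \(k\), and signals of norm at most \(\sigma W_0\) suffice.

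**Proof:** For (i), use Lemma 2 with \(q=s\), \(\bar x=x_k\) and \(W=\lceil\kappa_0W_0+(\nu^2W_0/\sigma^2)^{1/3}\rceil\).

For (ii), if \(s>L\), then \(R\le e+s^2\) and \(s>2r\), so Theorem 1 and (3) suffice. Assume therefore that \(s\le L\).

Fix \(k\ge n\) and \(B=\lfloor10^{-4}W_0\rfloor\). Take \(x_{k-j}=\sigma(B-j)_+\bar e\) for \(j\ge0\), where \(\bar e\) equals \(s^{-1/2}\) on the first \(s\) coordinates and zero elsewhere. Rescale the signal and \(\mu\) so that \(x_k=\bar e\).

We show that \(\|\hat x_k-\bar e\|\le\epsilon\), for a small absolute \(\epsilon\), is impossible outside at most six events of probability \(0.01\) each. This proves a floor of at least \(\epsilon\sigma B\) in the original scale. Such an estimate would satisfy

\[
\|\hat x_k\|\ge1/2,\qquad F_k(\hat x_k)\ge\mu\sqrt s/2+\gamma/4. \tag{9}
\]

By Markov's inequality, we may assume that the stacked measurements satisfy \(\|z\|^2\le sL/100\). In particular, \(F_k(0)\le L^2/100\).

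*A competitor.* Fix \(K\ge B\) and \(\theta>0\), and stack the last \(K\) samples. For \(i>s\), let \(h_i\) be the component of column \(i\) along \(z\). The \(h_i\) are independent standard Gaussians, independent of the components orthogonal to \(z\).

Let \(\mathcal J=\{i>s:|h_i|\ge\theta\}\). In \(\mathbb R^{\mathcal J}\), let \(\Pi\) project onto the kernel of the matrix of orthogonal components. This kernel is uniformly distributed, with codimension below \(mK\). If \(|\mathcal J|\ge200mK\), then \(\|\Pi h_{\mathcal J}\|^2\ge\|h_{\mathcal J}\|^2/2\) with probability at least \(0.99\).

The vector \(y=\|z\|\,\Pi h_{\mathcal J}/\|\Pi h_{\mathcal J}\|^2\) fits the last \(K\) samples exactly. It is independent of the older samples, whose measurements are zero. Put \(W=1/(1-\eta)\). Using \(\|y\|_1\le\sqrt{|\mathcal J|}\|y\|\), and Markov's inequality for the older samples,

\[
F_k(y)\le\frac{\sqrt2\mu\|z\|}{\theta}+(\gamma+100mW\eta^K)\frac{2\|z\|^2}{\theta^2|\mathcal J|}. \tag{10}
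\]

With probability at least \(0.99\), we have \(|\mathcal J|\ge n^{1/3}\) if \(\theta=\sqrt L\), and \(|\mathcal J|\ge n/4\) if \(\theta=1\). Set \(K_0=\lceil L^4\rceil\) and \(K_1=\lfloor n/(800m)\rfloor\).

*Case 1: \(L^2\eta^{K_0}\le\mu\).* If \(W\ge2K_0\), then \(\eta^{K_0}\ge1/2\) and \(F_k(0)\le\mu/50\). If \(W<2K_0\), then (10) with \(K=K_0\) and \(\theta=\sqrt L\) gives \(F_k(y)\le\mu\sqrt s/4+\gamma/4\). Both contradict (9).

*Case 2: \(L^2\eta^{K_0}>\mu\).* Let \(K\) be the first integer in \((K_0,K_1]\) with \(L^2\eta^K\le\mu\), or \(K_1\) if there is none. Thus \(\mu<L^2\eta^{K-1}\).

If \(mW\le n\), use (10) with \(\theta=1\). If \(mW>n\), then \(\eta^K\ge1/2\), and we use \(F_k(0)\). Either way, \(\min F_k\le\mu L+\gamma/4+8L^2\eta^K\).

Let \(H\) stack the matrices \(C_{k-j}\) with \(B\le j<K\). It has \(N\ge mK/2\) rows, and the corresponding measurements vanish. Since \(\|\hat x_k\|\ge1/2\),

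\[
\eta^{K-1}\|H\hat x_k\|^2+\mu\|\hat x_k\|_1\le\mu L+8L^2\eta^K .
\]

Hence \(\|H\hat x_k\|\lesssim L^{3/2}\).

If \(K<K_1\), this also gives \(\|\hat x_k-\bar e\|_1\le2L\), so \(\hat x_k-\bar e\) lies in a fixed set of width \(\lesssim L^{3/2}\). If \(K=K_1\), the whole ball of radius \(\epsilon\) has width \(\lesssim\epsilon\sqrt N\). By (G1) and Markov's inequality, with probability at least \(0.98\),

\[
\sqrt N/2\le\|H\bar e\|\le\|H\hat x_k\|+\|H(\hat x_k-\bar e)\|\lesssim\epsilon\sqrt N+L^{3/2}.
\]

As \(N\ge L^4/2\), this is impossible for small \(\epsilon\) and large \(L_0\). ∎

By (3), part (i) matches Theorem 1 whenever \(s>2r\). The next section shows that, for smaller \(s\), it is Theorem 1 that gives the correct order.

## V. TRACKING BY CONSISTENT PATHS

We use constants \(\Lambda\ge1\) and \(R_0\), chosen in this order in the proof. If \(s>2r\) or \(R<R_0\), then \(\Phi\gtrsim s\), and we use the estimator of Theorem 2(i).

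Assume from now on that \(s\le2r\) and \(R\ge R_0\). Then \(m\le s\le2+2\ln\ln R\), \(L\ge(R-e)/s\) and \(\ln n\le2L\). Set

\[
E=\Lambda U\Phi,\qquad M=8sm,\qquad\beta=8s\sigma,\qquad\theta=\nu+\beta,\qquad T=\lfloor E/(4\beta)\rfloor .
\]

By (3), \(E\ge(R-e)(\sigma+\nu)/\ln R\). For large \(R_0\), we therefore have \(\theta\le E/\sqrt R\) and \(E/(8\beta)\le T\le\Lambda L\).

Divide the last \(8sT\) samples into \(T\) blocks of equal length. Block \(j\) has stacked regressors \(G_j\in\mathbb R^{M\times n}\), measurements \(\zeta_j\), and final signal value \(\bar x_j\). Thus \(\bar x_T=x_k\). For an interval \(I\) of blocks, let

\[
\omega(I)=\frac{L}{M|I|}=\frac{U}{\beta|I|}.
\]

A path \(y_1,\dots,y_T\) is *consistent* if each \(y_j\) is \(s\)-sparse, \(\|y_{j+1}-y_j\|\le\beta\), and

\[
\sum_{j\in I}\|\zeta_j-G_jy_j\|\le2\theta\sqrt M|I|\qquad\text{for all intervals with }|I|\ge\sqrt L .
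\]

A vector is *heavy* if, for some \(t\ge1\), it has \(d+t\) entries of magnitude at least \(E2^{-t}\).

**Algorithm 1:**

1. If some consistent path ends in a heavy vector, output that vector.
2. Otherwise, if \(d=0\), output zero.
3. Otherwise, minimize (1), tuned as in Lemma 2 with \(q=d\), \(W=\lceil E/\sigma\rceil\) and \(\gamma=0\).

All conditions are semialgebraic, so the choices can be made measurably.

**Theorem 3:** Under Assumptions 1 and 2, the estimator of this section has floor \(\lesssim U\Phi+(\sigma\nu^2W_0)^{1/3}\). Hence (2) is the order of the minimax floor.

**Proof:** It remains to analyze Algorithm 1.

*Step 1 (Three events).* The entries of \(\zeta_j-G_j\bar x_j\) are independent centered Gaussians with variance at most \(\theta^2\). By Gaussian concentration, the true path is consistent except with probability \(T^2e^{-\sqrt L/2}\). Similarly, except with probability \(nT^2e^{-9L/2}\), every coordinate \(i\) and interval \(I\) satisfy

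\[
\sum_{j\in I}\|G_je_i\|\le\sqrt M|I|+3\sqrt{L|I|}. \tag{11}
\]

For a set \(Q\) of \(q\) coordinates, \(1\le q\le s\), fix an \((s+1)\)-dimensional subspace containing \(\bar x_j\) and all \(e_i\), \(i\in Q\). Let \(\lambda_j(Q)\) be the least singular value of \(G_j/\sqrt M\) on this subspace.

For \(M\ge s+5\) and \(t\ge1\), [14, Proposition 10.4] states that

\[
\mathbb P\Big(\lambda_j\le\frac{M-s}{eMt}\Big)\le t^{-(M-s)}.
\]

Since \(M\ge8s\), it follows that \(\mathbb E(4\lambda_j)^{-M/4}\le2\). By independence, \(\prod_{j\in I}(4\lambda_j)^{-M/4}\le2^{|I|}e^{3qL}\), except with probability \(e^{-3qL}\). A union bound and the arithmetic–geometric mean inequality give, for all \(Q\) and \(I\),

\[
\frac1{|I|}\sum_{j\in I}\lambda_j(Q)\ge\frac16e^{-12|Q|\omega(I)}, \tag{12}
\]

except with probability \(2T^2e^{-L}\). For large \(R_0\), the three events hold together with probability at least \(0.9\). We work on their intersection.

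*Step 2 (Small entries have little effect).* Let \(y\) be consistent, and let \(\rho_j\) be the part of \(y_j\) outside \(Q\). Suppose that, for some \(\delta>0\),

\[
\text{for all }j\in I\text{ and }t\ge1,\text{ fewer than }t\text{ entries of }\rho_j\text{ exceed }\delta2^{-t}\text{ in magnitude.} \tag{13}
\]

Then \(\|\rho_j\|\le\delta\). We claim that, with \(\omega=\omega(I)\),

\[
\frac1{\sqrt M|I|}\sum_{j\in I}\|G_j\rho_j\|\lesssim\delta+\delta\sqrt\omega+\sqrt{\delta U}. \tag{14}
\]

Put \(\delta_h=\delta2^{-h}\) for \(h\ge1\), and consider the entries with magnitude in \((\delta_{h+1},\delta_h]\). Cut \(I\) into \(P\le1+\beta|I|/\delta_{h+2}\) intervals, each of length at most \(1+\delta_{h+2}/\beta\).

A coordinate that exceeds \(\delta_{h+1}\) somewhere in one of these intervals exceeds \(\delta_{h+2}\) at its start. By (13), each interval has at most \(h+1\) such coordinates. By (11) and Cauchy–Schwarz, these entries contribute at most

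\[
(h+1)\delta_h\big(1+3\sqrt{\omega P}\big)\le(h+1)\big(\delta_h+3\delta_h\sqrt\omega+6\sqrt{\delta_hU}\big)
\]

to the left side of (14). Summing over \(h\) proves the claim.

*Step 3 (A first certificate).* Suppose that \(y\) is consistent, \(y_T\) is heavy, and \(\|y_T-x_k\|>E\). Then \(\|y_j-\bar x_j\|\ge E-2\beta T\ge E/2\) for all \(j\).

Call \((Q,I)\) a *certificate of order* \(p\in\{1,\dots,r\}\) if \(|Q|=d+p\), every coordinate in \(Q\) is nonzero in \(y_j\) throughout \(I\), and

\[
(d+p)\,\omega(I)\le a_p/100 .
\]

The vector \(y_T\) has \(d+t\) entries of magnitude at least \(E2^{-t}\), where \(t\le r\) by sparsity. They are nonzero on the last \(\min\{T,\lceil E2^{-t}/\beta\rceil\}\) blocks, an interval of length at least \(E2^{-t}/(4\beta)\). On this interval,

\[
(d+t)\omega\le t2^{t+2}a_1/\Lambda\le a_t/100
\]

for large \(\Lambda\), because \(a_t\ge e^{t-1}a_1\). Thus a certificate exists.

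*Step 4 (Every certificate extends).* Let \((Q,I)\) have order \(p\). Then \(|I|\ge L/(M\ln R)\ge\sqrt L\). Take \(\delta=c_1Ee^{-a_p/2}\), with a small absolute constant \(c_1\le1/4\).

Suppose that (13) holds. The vector \(y_j-\rho_j-\bar x_j\) lies in the subspace defining \(\lambda_j(Q)\) and has norm at least \(E/4\). Combining (12), (14) and the consistency of both paths, we get

\[
\frac E{24}e^{-a_p/8}\le4\theta+\kappa\big(\delta+\delta\sqrt\omega+\sqrt{\delta U}\big).
\]

Here \(\omega\le a_p\le\ln R\), \(U\le Ea_p\) and \(\theta\le E/\sqrt R\). The right side is therefore at most \(\kappa(R^{-3/8}+\sqrt{c_1})Ee^{-a_p/8}\). This is a contradiction for large \(R_0\) and for a small \(c_1\) that does not depend on \(\Lambda\).

Hence, at some \(j\in I\), there are \(t\ge1\) coordinates outside \(Q\) with magnitude above \(\delta2^{-t}\). Sparsity forces \(p'=p+t\le r\). Add these coordinates to \(Q\). They stay nonzero on any interval \(I'\subseteq I\) that contains \(j\) and has length \(\min\{|I|,\lceil\delta2^{-t}/\beta\rceil\}\). For such an interval,

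\[
\omega(I')\le\max\{\omega(I),\,2^tU/\delta\}.
\]

Since \(a_p/p\) increases, \((d+p')\omega(I)\le(p'/p)a_p/100\le a_{p'}/100\). For the other term,

\[
(d+p')\frac{2^tU}{\delta}\le\frac{p'2^{p'}a_1\sqrt{a_{p'}}}{c_1\Lambda}\le\frac{a_{p'}}{100}
\]

for a large absolute \(\Lambda\), because \(p'2^{p'}a_1\lesssim a_{p'-1}^2\lesssim\sqrt{a_{p'}}\).

We have found a certificate of order \(p'>p\). Orders cannot exceed \(r\), so the supposition of Step 3 is false. The first branch of Algorithm 1 therefore has error at most \(E\).

*Step 5 (The other branches).* If the first branch is not taken, then \(x_k\) is not heavy, since the true path is consistent. So \(x_k\) is within \(E\) of a fixed \(d\)-sparse vector. This settles the case \(d=0\).

If \(d\ge1\), then \(a_1<e\), and \(mW\ge\Lambda(d+1)L/e\ge\kappa_0d\ln(n/d)\) for large \(\Lambda\). Also \(\nu\le E\le\sigma W\). Lemma 2 gives an error \(\lesssim E\), with an additional failure probability of at most \(0.1\). ∎

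## VI. EXAMPLES

### A. A fixed number of nonzero entries

Fix \(m\le s\), \(\sigma\) and \(\nu\), and let \(n\to\infty\). Eventually \(r=s\), and the minimax floor has order

\[
\frac{\sigma\ln n}{m\,\ln_{s+1}n}.
\]

For \(m=1\), it is \(\sigma\ln n/\ln\ln n\) with one nonzero entry, \(\sigma\ln n/\ln\ln\ln n\) with two, and so on. Without noise, Theorem 2 shows that the best-tuned elastic net loses a factor of order \(s\ln_{s+1}n\).

### B. The value of one measurement

Let \(\nu=0\) and \(m=s+1\). Almost surely, \(C_kx_k\) lies outside the span of every set of \(s\) columns that misses part of the support of \(x_k\). The signal is then determined by a single sample, and the floor is zero. With \(m=s\) and \(s>2r\), the floor has order \(\sigma\ln(n/s)\). Removing one measurement thus creates a floor that grows without bound in \(n/s\).

### C. Practical dimensions

If \(n\le10^{10^6}\), then \(r\le3\). For \(s\ge7\) and under Assumption 2, the formulation (1), suitably tuned, can then be improved by at most an absolute constant, at any noise level.

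These conclusions have limits. The constants, including \(L_0\), are not optimized, and the signals in Theorem 1 change their support. Algorithm 1 is a combinatorial search. Theorem 2(i) concerns exact minimizers of (1), and we do not prove that one ADMM iteration per sample attains the same bound.
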